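# On the Gap Between Non-negative Matrix Factorization and Bayesian Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-negative matrix factorization with the Kullback–Leibler divergence (NMF) becomes latent Dirichlet allocation (LDA) once its factors are normalized and one of them receives a Dirichlet prior. Here, we determine how much of this equivalence survives when NMF is left without a prior. For $K$ topics and *any* prior on the topic proportions, we construct a corpus on which the optimal topics of variational inference miss the optimal NMF loss by arbitrarily close to $(K-1)/2$ bits per document, or more. The constant is sharp: LDA with Dirichlet parameter $1/2$ never loses more, whereas the loss is unbounded for every other Dirichlet prior. For documents of bounded length, we find the smallest possible distance between the two objective functions to second order. The obstruction comes from normalizing the topic weights. Without this constraint, there is a prior for which the gap vanishes.

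## 1 Introduction

NMF [1] and LDA [2] are the standard tools for extracting topics from a count matrix $X$. NMF minimizes a reconstruction error $D_{\rm KL}(X\,\|\,WH)$ over topics $W$ and topic weights $H$. LDA treats the columns of $H$ as latent variables and is usually trained by variational inference (VI).

Geiger and Park [3] arranged these methods into two groups. The first contains NMF, its normalized versions, its Lasso-penalized version with normalized topics, and probabilistic latent semantic analysis (PLSA) [4]; see also [5, 6, 7]. The second contains LDA, the Dirichlet–Poisson model, and the Gamma–Poisson model with a common rate. Within each group, the optimal topics coincide. To pass from the first group to the second, one adds a prior.

The strongest conceivable improvement would merge the two groups, through a prior whose topic model has the same optimal topics as plain NMF. Such a prior exists for maximum *a posteriori* estimation, namely the uniform one [8]. For VI, the update equations with Dirichlet parameter $1/2$ are close to those of PLSA [9]. One might hope that a prior outside the Dirichlet family removes the remaining difference.

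In this paper, we show that no prior on the topic proportions does so, and we compute the size of the unavoidable gap. Logarithms are natural, and we write
$$\gamma=\frac{K-1}{2}\log 2 .$$
We prove the following results.

1. For every prior on the topic proportions, the worst-case excess NMF loss of the optimal topics is at least $\gamma$ per document. The same holds with the roles of the two objectives exchanged, and for exact inference in place of VI.
2. VI with the prior $\mathrm{Dir}(1/2,\dots,1/2)$ attains this bound. The gap of a prior is finite exactly when the prior lies between two constant multiples of this one.
3. For documents with at most $L$ words, the smallest distance between the objective functions over all priors is $\gamma\,\big(1-(1+o(1))\log\log L/\log L\big)$.
4. With unnormalized topic weights, the gap can be zero. There is a unique prior whose VI updates are the Lasso-penalized joint updates of [3].

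The first result concerns global optima. A mismatch between two objective functions need not move their maximizers, so the proof has two parts. A Pólya urn argument finds a mismatch for every prior. A corpus built from a semi-magic square then turns the mismatch into a difference between the learned topics.

## 2 Related work

**Approximate equivalences.** Asuncion et al. [9] compared topic model algorithms through the approximation $\exp\psi(t)\approx t-1/2$ for the digamma function $\psi$. Faleiros and Lopes [10] related the NMF and LDA updates in a similar spirit. The value $1/2$ also appears in the asymptotic sparsity analysis of Nakajima et al. [11]. These works concern Dirichlet priors. We are not aware of an earlier bound on the learned topics that covers all priors.

**Universal coding.** For topics with disjoint supports, comparing the two objectives amounts to comparing a Bayes mixture of multinomials with the maximized likelihood. Our upper bound rests on the classical estimate for the Krichevsky–Trofimov mixture [12], and $\gamma$ is the known excess regret of that mixture at the vertices of the simplex [13].

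The closest precursor of our lower bounds is due to Watanabe and Roos [14], who proved that no horizon-independent strategy is asymptotically minimax for the multinomial model. In the notation below, this implies that the oscillation of $G_\mu$ cannot tend to zero. We determine the optimal oscillation over all priors, including its second-order term. The Dirichlet parameter in Theorem 5.1 is theirs; they introduced it to control the worst-case regret at a single horizon.

**Priors that reproduce maximum likelihood.** Barron, Roos and Watanabe [15] represented maximized likelihoods as possibly signed mixtures. For Bernoulli trials, they also announced a prior under which the posterior mean of the log odds equals its maximum likelihood estimate. Letac [16] showed that the Landau law is dual to the Poisson family. Section 6 applies this duality to VI, and we claim no novelty for the underlying transform identity.

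## 3 Preliminaries

We use the topic modeling vocabulary of [3] and fix $K\ge2$. A document is a vector $x\in\mathbb N_0^V$ of length $N=|x|\ge1$, where $|\cdot|$ is the sum of the entries. A corpus $X$ is a matrix whose $D$ columns are documents. Objectives are defined per document and summed over the corpus.

The columns of every topic matrix $W$ lie in the simplex $\Delta_{V-1}$, which is no restriction for NMF [3, Lemma 4.1]. We write $e_k$ for unit vectors and $h^n=\prod_kh_k^{n_k}$, with $0^0=1$ and $0\log0=0$.

### 3.1 Non-negative matrix factorization

For assignment probabilities $\phi_v\in\Delta_{K-1}$, define
$$Q(\phi,W)=\sum_{v,k}x_v\phi_{vk}\log\frac{w_{vk}}{\phi_{vk}},\qquad n_k=\sum_vx_v\phi_{vk}.$$
The topic counts $n$ satisfy $|n|=N$. Jensen's inequality, with equality at $\phi_{vk}\propto w_{vk}h_k$, gives
$$\sum_vx_v\log(Wh)_v=\max_\phi\big[Q(\phi,W)+\log h^n\big].\tag{1}$$
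The NMF objective, as a function of the topics, is
$$\mathcal L^{\rm NMF}(x|W)=\max_{h\in\Delta_{K-1}}\sum_vx_v\log(Wh)_v=\max_\phi\Big[Q(\phi,W)+\sum_kn_k\log\frac{n_k}N\Big].\tag{2}$$
Indeed, optimizing the scale of $h$ shows that
$$\min_{h\ge0}D_{\rm KL}(x\,\|\,Wh)=\sum_vx_v\log(x_v/N)-\mathcal L^{\rm NMF}(x|W).$$

### 3.2 Topic models with an arbitrary prior

We replace the Dirichlet distribution in the Dirichlet–Poisson model of [3] by a probability measure $\mu$:

1. Draw $h\sim\mu$.
2. Draw $z_{vk}\sim\mathrm{Poisson}(w_{vk}h_k)$ independently.
3. Observe $x_v=\sum_kz_{vk}$.

Take an arbitrary variational factor $q(h)$ and multinomial factors for $z$. Up to a data-dependent constant, the mean-field lower bound is
$$Q(\phi,W)+\mathbb E_q\big[\log h^n-|h|\big]-D_{\rm KL}(q\,\|\,\mu).\tag{3}$$

Until Section 6, a *prior* is a probability measure on $\Delta_{K-1}$, and we drop the constant $|h|=1$. By the Gibbs variational principle, the optimal factor is $q(dh)\propto h^n\mu(dh)$. The optimized bound is therefore
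$$\mathcal L^\mu(x|W)=\max_\phi\big[Q(\phi,W)+\log M_\mu(n)\big],\qquad M_\mu(n)=\int h^n\,\mu(dh).\tag{4}$$
For $\mu=\mathrm{Dir}(\alpha)$, the optimal factor is $\mathrm{Dir}(\alpha+n)$, so (4) is the usual LDA bound with optimal variational parameters.

The exact log-likelihood, again up to a constant, is $\mathcal E^\mu(x|W)=\log\int\prod_v(Wh)_v^{x_v}\mu(dh)$. By (1),
$$\mathcal L^\mu\le\mathcal E^\mu\le\mathcal L^{\rm NMF}\le0.\tag{5}$$
As functions of $W$ with values in $[-\infty,0]$, $\mathcal E^\mu$ and $\mathcal L^{\rm NMF}$ are continuous, and $\mathcal L^\mu$ is upper semicontinuous. All three attain a finite maximum on every corpus.

### 3.3 The bias of a prior

The brackets in (2) and (4) differ by the *bias*
$$G_\mu(n)=\log M_\mu(n)-\sum_kn_k\log\frac{n_k}{|n|}.$$
With $n$ ranging over the non-negative real vectors with $|n|=N$, it follows that
$$\mathcal L^{\rm NMF}(x|W)+\inf_nG_\mu(n)\le\mathcal L^\mu(x|W)\le\mathcal L^{\rm NMF}(x|W)+\sup_nG_\mu(n).\tag{6}$$

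Call $W$ a *partition matrix* if each row has exactly one non-zero entry. The topic of every word is then determined. For the resulting integer counts $n$,
$$\mathcal L^\mu(x|W)=\mathcal E^\mu(x|W)=\mathcal L^{\rm NMF}(x|W)+G_\mu(n).\tag{7}$$

## 4 Gap between NMF and Bayesian topic models

Let $W^{\rm NMF}$ maximize $\mathcal L^{\rm NMF}(X|\cdot)$ and let $W^\mu$ maximize $\mathcal L^\mu(X|\cdot)$. The costs of using one in place of the other are
$$r=\mathcal L^{\rm NMF}(X|W^{\rm NMF})-\mathcal L^{\rm NMF}(X|W^\mu),\qquad r'=\mathcal L^\mu(X|W^\mu)-\mathcal L^\mu(X|W^{\rm NMF}).$$
Thus $r$ is the excess reconstruction error of the Bayesian topics, even after $H$ has been refitted optimally.

We say that $X$ is *$(\theta,\theta')$-separating* for $\mu$ if $r\ge\theta D$ and $r'\ge\theta'D$ for every choice of maximizers, and if the same holds with $\mathcal E^\mu$ in place of $\mathcal L^\mu$. We denote the Jeffreys prior $\mathrm{Dir}(1/2,\dots,1/2)$ by $\mu_J$.

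**Theorem 4.1.** *Let $\mu$ be any prior on $\Delta_{K-1}$.*

1. *For all $\theta,\theta'>0$ with $\theta+\theta'<\gamma$, there is a $(\theta,\theta')$-separating corpus with at most $K^2$ terms.*
2. *If $c\mu_J\le\mu\le C\mu_J$ for constants $0<c\le C<\infty$, then $r+r'\le(\gamma+\log(C/c))D$ on every corpus. In particular, $r+r'\le\gamma D$ for $\mu=\mu_J$.*
3. *If no such constants exist, then the first statement holds for all $\theta,\theta'>0$.*

The third case includes every Dirichlet prior other than $\mu_J$. The proof uses four lemmas, which are proved in Appendices A and B and combined in Appendix C.

The first lemma describes the Jeffreys prior and is classical [12, 13]. Put
$$s(t)=\log\frac{\Gamma(t+1/2)}{\Gamma(1/2)}-t\log t+t,\qquad s_\infty=\tfrac12\log2,\qquad\bar s(n)=\sum_ks(n_k).$$

**Lemma 4.2.** *The function $s$ is increasing and concave on $[0,\infty)$, with $s(0)=0$. There are constants $c_0,C_0>0$ such that*
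$$\frac{c_0}{1+t}\le s_\infty-s(t)\le\frac{C_0}{1+t}.$$
*Moreover, $s(|n|)\le\bar s(n)\le s(|n|)+\gamma$ for all $n\in\mathbb R_+^K$.*

We compare a general prior with $\mu_J$ through the ratio $R(n)=M_\mu(n)/M_{\mu_J}(n)$. The Dirichlet integral gives
$$G_\mu(n)=\log R(n)+\bar s(n)+a_{|n|},\qquad a_N=\log\frac{\Gamma(K/2)}{\Gamma(N+K/2)}+N\log N-N.\tag{8}$$
When all counts are large, $\bar s(n)$ exceeds its value at $Ne_k$ by almost $\gamma$. To compensate, $R$ would have to be smaller at all such $n$ than at $Ne_k$. The next lemma prevents this from happening at every length, because each value of $R$ is an average over longer documents that mostly have large counts.

**Lemma 4.3.** *Let $n^0\in\mathbb N_0^K$ and let $N\ge|n^0|$ be an integer. Draw $h\sim\mathrm{Dir}(n^0+1/2)$ and $n=n^0+\mathrm{Multinomial}(N-|n^0|,h)$. Then*
$$\mathbb E\,R(n)=R(n^0).$$
*For each $p\in(0,1)$, there is also an integer $A=A(K,p)$ such that $\mathbb P(\min_kn_k<m)\le p$ whenever $m\ge1$ and $N\ge Am(|n^0|+1)$.*

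To pass from the bias to the optimal topics, we index the terms by the cells of a $K\times K$ grid. The following corpus has exactly two NMF solutions up to the order of the topics.

**Lemma 4.4.** *There are positive integers $t_v$, $v\in\{1,\dots,K\}^2$, with the following properties. Every row and every column of the grid has the same sum $B$. Let $U$ be the partition matrix whose $k$-th topic has entries $t_v/B$ on the $k$-th row of the grid, and define $U'$ in the same way from the columns. Then the maximizers of $\mathcal L^{\rm NMF}(\mathrm{diag}(t)|\cdot)$ are exactly the matrices $UP$ and $U'P$, where $P$ is a permutation matrix.*

A document on this vocabulary is a $K\times K$ table. Its topic counts are the row sums under $U$ and the column sums under $U'$. Any two vectors in $\mathbb N_0^K$ with the same sum occur as the margins of some table.

For a corpus $Y$ of $I$ such documents, with row sums $n^i$ and column sums $\tilde n^i$, define
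$$\Lambda(Y)=\min_P\frac1I\sum_{i=1}^I\big[G_\mu(n^i)-G_\mu(P\tilde n^i)\big].$$

**Lemma 4.5.** *Let $\theta,\theta'>0$. A $(\theta,\theta')$-separating corpus with at most $K^2$ terms exists in each of the following cases:*

- *(a) $\mu$ has full support and $\Lambda(Y)>\theta+\theta'$ for some $Y$;*
- *(b) $\mu$ does not have full support.*

The corpus in case (a) has three parts. A large multiple of $\mathrm{diag}(t)$ forces both methods to choose between rows and columns. One further document makes NMF prefer the columns by a prescribed margin. Many copies of $Y$ then accumulate enough bias for the Bayesian model to choose the rows.

## 5 Documents of bounded length

The documents in Theorem 4.1 can be long, so we next ask what a prior can gain from a known length bound $L$. In [3], objectives are identified when they differ by a data-dependent constant. Accordingly, let $\delta_L(\mu)$ be the smallest $\delta$ such that every document with $|x|\le L$, over any vocabulary, admits a real constant $c(x)$ with
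$$\mathcal L^{\rm NMF}(x|W)+c(x)\le\mathcal L^\mu(x|W)\le\mathcal L^{\rm NMF}(x|W)+c(x)+\delta\quad\text{for all }W.$$
We set $\delta_L(\mu)=\infty$ if there is no such $\delta$. On corpora that respect the length bound, $r+r'\le\delta_L(\mu)D$.

**Theorem 5.1.** *For fixed $K\ge2$ and $L\to\infty$,*
$$\inf_\mu\delta_L(\mu)=\gamma\Big(1-(1+o(1))\frac{\log\log L}{\log L}\Big).$$
*The same expansion holds for the symmetric Dirichlet prior with parameter $\alpha=\frac12-\frac{\log2}{2\log L}$.*

The proof is given in Appendix D. To second order, no prior on the simplex brings VI closer to NMF than ordinary LDA with this parameter. Unlike Theorem 4.1, the lower bound here is a statement about the objectives rather than their maximizers.

## 6 Priors without a normalization constraint

Normalizing the topic weights does not change the optimal topics of NMF, nor those of the Gamma–Poisson model with a common rate [3, 17]. For general priors it does matter. The averaging identity in Lemma 4.3 relies on $|h|=1$, and the following example shows that the gap disappears without this constraint.

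The Landau law is a probability measure on $\mathbb R$ whose Laplace transform at $t>0$ is $t^te^{-t}$ [16, Sections 4.1–4.2]. Equivalently, there is a random variable $Z>0$ with
$$\mathbb EZ^t=t^te^{-t}\qquad(t\ge0).\tag{9}$$
For $\lambda>0$, let $\nu_\lambda$ be the law of $Z/(1+\lambda)$, and define the probability measure
$$\mu_\lambda(dh)=\frac{e^h\,\nu_\lambda(dh)}{C_\lambda},\qquad C_\lambda=\sum_{j\ge0}\frac{j^je^{-j}}{j!\,(1+\lambda)^j}<\infty.$$

**Theorem 6.1.** *Let the topic weights in Section 3.2 be independent with law $\mu_\lambda$. Then the maximum of (3) over $q$ and $\phi$ is*
$$\mathcal L^{\rm NMF}(x|W)+N\log\frac N{1+\lambda}-N-K\log C_\lambda.$$
*For given counts $n$, the optimal $q$ satisfies*
$$\tilde h_k:=\exp\mathbb E_q[\log h_k]=\frac{n_k}{1+\lambda}.\tag{10}$$
*No other probability measure on $\mathbb R_{>0}^K$ satisfies (10) for all $n\in\mathbb R^K_{>0}$.*

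The proof is in Appendix E. The optimal topics of this model are exactly those of NMF, on every corpus. Inserting (10) into the VI scheme yields Algorithm 1, which is the joint multiplicative update for $D_{\rm KL}(X\,\|\,WH)+\lambda\|H\|_1$ from [3, Section 6].

> **Algorithm 1.** VI with the prior $\mu_\lambda$. Repeat until convergence:
>
> 1. $\phi_{vkd}\propto w_{vk}\tilde h_{kd}$
> 2. $w_{vk}\propto\sum_dx_{vd}\phi_{vkd}$
> 3. $\tilde h_{kd}=\frac1{1+\lambda}\sum_vx_{vd}\phi_{vkd}$

Geiger and Park showed that $\lambda$ has no effect on sparsity. In the present model, its role is to make the prior proper: by Stirling's formula, the series for $C_\lambda$ diverges at $\lambda=0$.

## 7 Conclusion

We have determined how closely a topic model with a prior on the topic proportions can imitate plain NMF. The optimal worst-case gap is $(K-1)/2$ bits per document, and LDA with parameter $1/2$ attains it. A bound on the document length helps only by the relative amount $\log\log L/\log L$. Removing the normalization of the topic weights closes the gap entirely.

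These are worst-case results, and the prior is fixed in advance, as it is in [3]. We have not treated hyperparameters learned from the corpus, or a number of topics that grows with the document length. It also remains open whether the second-order term of Theorem 5.1 carries over to the maximizers.

## References

[1] D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. *NIPS*, 2000.

[2] D. M. Blei, A. Y. Ng and M. I. Jordan. Latent Dirichlet allocation. *JMLR* 3:993–1022, 2003.

[3] B. Geiger and P. J. Park. On the connection between non-negative matrix factorization and latent Dirichlet allocation. arXiv:2405.20542, 2024.

[4] T. Hofmann. Unsupervised learning by probabilistic latent semantic analysis. *Machine Learning* 42:177–196, 2001.

[5] E. Gaussier and C. Goutte. Relation between PLSA and NMF and implications. *SIGIR*, 2005.

[6] C. Ding, T. Li and W. Peng. On the equivalence between non-negative matrix factorization and probabilistic latent semantic indexing. *Comput. Statist. Data Anal.* 52, 2008.

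[7] P. Carbonetto, A. Sarkar, Z. Wang and M. Stephens. Non-negative matrix factorization algorithms generally improve topic model fits. arXiv:2105.13440.

[8] M. Girolami and A. Kabán. On an equivalence between PLSI and LDA. *SIGIR*, 2003.

[9] A. Asuncion, M. Welling, P. Smyth and Y. W. Teh. On smoothing and inference for topic models. *UAI*, 2009. arXiv:1205.2662.

[10] T. de Paulo Faleiros and A. de Andrade Lopes. On the equivalence between algorithms for non-negative matrix factorization and latent Dirichlet allocation. *ESANN*, 2016.

[11] S. Nakajima, I. Sato, M. Sugiyama, K. Watanabe and H. Kobayashi. Analysis of variational Bayesian latent Dirichlet allocation: weaker sparsity than MAP. *NIPS*, 2014.

[12] R. E. Krichevsky and V. K. Trofimov. The performance of universal encoding. *IEEE Trans. Inform. Theory* 27:199–207, 1981.

[13] Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Trans. Inform. Theory* 46:431–445, 2000.

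[14] K. Watanabe and T. Roos. Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies. *JMLR* 16:2357–2375, 2015.

[15] A. Barron, T. Roos and K. Watanabe. Bayesian properties of normalized maximum likelihood and its fast computation. arXiv:1401.7116, 2014.

[16] G. Letac. Duality for real and multivariate exponential families. *J. Multivariate Anal.*, 2022. arXiv:2104.05510.

[17] W. Buntine and A. Jakulin. Discrete component analysis. *LNCS* 3940, 2006.

## Appendix A. The Jeffreys prior

This appendix contains the two facts about $\mu_J$ on which the bounds rest.

**Proof of Lemma 4.2.** For $t>0$, we have $s'(t)=\psi(t+1/2)-\log t$ and
$$s''(t)=\psi'(t+1/2)-\frac1t=\int_0^\infty e^{-tu}\Big(\frac{u}{2\sinh(u/2)}-1\Big)du<0.$$
Since $s'(t)\to0$ as $t\to\infty$, the function $s$ is concave and strictly increasing. It is continuous at $0$, with $s(0)=0$.

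Stirling's series gives $s(t)=s_\infty-1/(24t)+O(t^{-2})$. Hence $(1+t)(s_\infty-s(t))$ is positive and continuous on $[0,\infty)$ with a positive limit. This provides $c_0$ and $C_0$.

Concavity and $s(0)=0$ imply subadditivity, so $s(|n|)\le\bar s(n)$. For the upper bound, use $s(n_1)\le s(|n|)$ and $s(n_k)\le s_\infty$ for $k\ge2$. ∎

**Proof of Lemma 4.3.** Put $N_0=|n^0|$. The increment $n-n^0$ equals $z$ with probability $\binom{N-N_0}{z}M_{\mu_J}(n^0+z)/M_{\mu_J}(n^0)$. The multinomial theorem and $|h|=1$ give
$$\mathbb E\,R(n)=\frac1{M_{\mu_J}(n^0)}\int h^{n^0}|h|^{N-N_0}\,\mu(dh)=R(n^0).$$

For the second claim, write $h_k=\xi_k/|\xi|$ with independent $\xi_k\sim\mathrm{Gamma}(n_k^0+1/2,1)$. Choose $b>0$ with $K(2\sqrt b+b)\le p/2$. Each $\xi_k$ stochastically dominates a $\mathrm{Gamma}(1/2,1)$ variable, so $\mathbb P(\xi_k<b)\le2\sqrt b$. By Markov's inequality, $\mathbb P(|\xi|>K(N_0+1)/b)\le b$. Outside an event of probability at most $p/2$, we therefore have
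$$h_k\ge\frac{b^2}{K(N_0+1)}\quad\text{for all }k.$$

Choose $A$ with $(A-1)b^2/K\ge8K/p$. Given such an $h$, the increment $n_k-n_k^0$ is binomial with mean $\omega\ge(A-1)mb^2/K\ge8Km/p$. In particular, $\omega\ge2m$. By Chebyshev's inequality, the increment is less than $m$ with probability at most $4/\omega\le p/(2K)$. A union bound over $k$ finishes the proof. ∎

## Appendix B. Separating corpora

We first construct the corpus with two solutions and then use it to separate the two methods.

**Proof of Lemma 4.4.** For a set $E$ of cells, consider the affine function $t\mapsto\sum_{v\in E}t_v-1$ on the doubly stochastic $K\times K$ matrices. Suppose that it vanishes identically. Evaluation at the uniform matrix shows that $E$ has $K$ cells.

The indicator of $E$ is also orthogonal to all matrices with zero row and column sums, so it has the form $(i,j)\mapsto u_i+u'_j$. If neither $u$ nor $u'$ were constant, it would take at least three values. Thus $E$ is a single row or a single column.

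Every other set $E$ defines a function that is not identically zero. We can therefore pick a positive rational doubly stochastic matrix at which none of these finitely many functions vanishes. Clearing denominators gives positive integers $t_v$ and $B$ such that the sets with sum $B$ are exactly the rows and columns.

Each document of $\mathrm{diag}(t)$ contains one term only, so
$$f(W):=\mathcal L^{\rm NMF}(\mathrm{diag}(t)|W)=\sum_vt_v\log\max_kw_{vk}.$$
Assign each term to a topic that attains this maximum. Let $E_k$ be the set assigned to topic $k$ and let $B_k=\sum_{v\in E_k}t_v$, so that $\sum_kB_k=KB$. Gibbs' inequality within each topic, followed by strict convexity of $u\log u$, gives
$$f(W)\le\sum_vt_v\log t_v-\sum_kB_k\log B_k\le\sum_vt_v\log t_v-KB\log B.$$

Equality holds throughout exactly when every $B_k$ equals $B$ and topic $k$ has entries $t_v/B$ on $E_k$ and zeros elsewhere. Each $E_k$ is then a row or a column. Since every row meets every column, the disjoint sets $E_k$ are all rows or all columns. ∎

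For the next proof, let $S$ be the support of $\mu$. The $L^T(\mu)$ norm of the continuous function $h\mapsto h^n$ converges to its maximum on $S$, so
$$\lim_{T\to\infty}\frac1T\log M_\mu(Tn)=\max_{h\in S}\log h^n.\tag{11}$$
We write $\mathcal F$ for either $\mathcal L^\mu$ or $\mathcal E^\mu$. The constructions do not depend on this choice.

**Proof of Lemma 4.5(a).** Since the support is full, $G_\mu$ is finite. By (11), $G_\mu(Tn)=o(T)$ for each fixed $n\neq0$. Write $\Lambda=\Lambda(Y)$ and choose $\vartheta$ with $\theta<\vartheta<\Lambda-\theta'$.

*Step 1: the corpus.* For a document $y$, consider $\mathcal L^{\rm NMF}(y|U')-\mathcal L^{\rm NMF}(y|U)$. This difference is $2\log2$ if $y$ consists of two different words in one column of the grid. It is $-2\log2$ for two different words in one row, and $0$ for a single word. We can therefore choose $y$ and $\tau>0$ such that
$$g(W)=\tfrac1I\mathcal L^{\rm NMF}(Y|W)+\tau\mathcal L^{\rm NMF}(y|W)$$
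satisfies $g(U')-g(U)=\vartheta$. Define also
$$g_\mu(W)=\tfrac1I\mathcal E^\mu(Y|W)+\tau\mathcal L^{\rm NMF}(y|W).$$
Both functions are continuous and non-positive, and $g$ is invariant under permutations of the topics. By (7),
$$g_\mu(U)-g_\mu(U'P)\ge\Lambda-\vartheta>0\quad\text{for all }P.\tag{12}$$

For a positive integer $T$, put
$$\beta_T=\sum_v\max_k|G_\mu(Tt_ve_k)|,\qquad J=\big\lceil\sqrt{T(1+\beta_T)}\,\big\rceil.$$
Since $\beta_T=o(T)$, we have $J\to\infty$, $J/T\to0$ and $\beta_T/J\to0$. Let $X_T$ consist of the columns of $T\,\mathrm{diag}(t)$, of $J$ copies of $Y$, and of the single document $\lceil\tau IJ\rceil y$. It has $D=IJ+K^2+1$ documents.

*Step 2: the objectives.* Let $f$ be as in the previous proof, and let $f^*=\max f$. The function $\mathcal L^{\rm NMF}$ is non-positive and homogeneous in the document. Together with (5), this gives for all $W$
$$\frac{\mathcal L^{\rm NMF}(X_T|W)-Tf^*}{IJ}\le\frac T{IJ}\big(f(W)-f^*\big)+g(W),\tag{13}$$
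$$\frac{\mathcal F(X_T|W)-Tf^*}{IJ}\le\frac T{IJ}\big(f(W)-f^*\big)+g_\mu(W).\tag{14}$$

At $W=U'$, the left side of (13) tends to $g(U')$. At $W=U$, the left side of (14) tends to $g_\mu(U)$. To see the latter, apply (7). The columns of $T\,\mathrm{diag}(t)$ contribute a total bias of absolute value at most $\beta_T=o(J)$, and the multiple of $y$ contributes a bias of $o(J)$.

*Step 3: the maximizers.* For each $T$, choose arbitrary maximizers $W_T^{\rm NMF}$ of $\mathcal L^{\rm NMF}(X_T|\cdot)$ and $W_T^\mu$ of $\mathcal F(X_T|\cdot)$. Consider any subsequence along which both converge, with limits $W_\infty^{\rm NMF}$ and $W_\infty^\mu$.

At $W^{\rm NMF}_T$, the right side of (13) is at least $g(U')-o(1)$. Both of its summands are non-positive and $T/J\to\infty$. Hence $f(W^{\rm NMF}_\infty)=f^*$ and $g(W^{\rm NMF}_\infty)\ge g(U')$. By Lemma 4.4 and $\vartheta>0$, the limit $W_\infty^{\rm NMF}$ has the form $U'P$.

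The same argument applied to (14) gives $f(W_\infty^\mu)=f^*$ and $g_\mu(W_\infty^\mu)\ge g_\mu(U)$. By Lemma 4.4 and (12), the limit $W_\infty^\mu$ has the form $UP$.

Applying (13) at $W^\mu_T$ and (14) at $W_T^{\rm NMF}$ now yields, along the subsequence,
$$\liminf\frac r{IJ}\ge g(U')-g(W_\infty^\mu)=\vartheta>\theta,$$
$$\liminf\frac{r'}{IJ}\ge g_\mu(U)-g_\mu(W_\infty^{\rm NMF})\ge\Lambda-\vartheta>\theta'.$$
The set of topic matrices is compact, the maximizers were arbitrary, and $D/(IJ)\to1$. Hence $X_T$ is separating for all large $T$. ∎

**Proof of Lemma 4.5(b).** Define $\mathcal L^S$ like $\mathcal L^{\rm NMF}$, but with $h$ restricted to $S$. This function is continuous in $W$ and homogeneous in the document, and $\mathcal F\le\mathcal L^S$. Fixing an optimal $h\in S$ and the corresponding $\phi$ in (1), and then applying (11), shows that
$$\lim_{T\to\infty}\tfrac1T\mathcal F(Tx|W)=\mathcal L^S(x|W).\tag{15}$$

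*Step 1: the corpus.* We use $K+1$ terms. For $c\in(0,1)^K$, let $W(c)$ have columns $(1-c_k)e_k+c_ke_{K+1}$, and put $W^*=W(\frac12,\dots,\frac12)$.

Since $S$ is a proper closed subset of the simplex, there is a non-zero $u^0\in\mathbb N_0^K$ with $u^0/|u^0|\notin S$. Let $u_1,\dots,u_D$ list the unit vectors and all permutations of $u^0$. Let $X$ have columns $2b_dW^*u_d$, with positive integers $b_d$ to be chosen below.

The corpus $X$ has an exact factorization and contains multiples of all columns of $W^*$. Any NMF solution $W$ therefore satisfies $W^*=WH_0$ for some $H_0\ge0$. Since $W^*$ has rank $K$, the matrix $H_0$ is invertible. The first $K$ rows of $W=W^*H_0^{-1}$ show that $H_0^{-1}\ge0$. A non-negative matrix with a non-negative inverse is monomial, and the column sums make $H_0$ a permutation matrix. The NMF solutions are thus exactly the matrices $W^*P$.

*Step 2: no NMF solution maximizes $\mathcal L^S$.* If $\mathcal L^S(X|W^*P)=-\infty$, any strictly positive topic matrix does better. Otherwise, fix an optimal $h_d\in S$ for each document; this choice does not depend on $b$. The function
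$$c\mapsto\sum_{v,d}x_{vd}\log(W(c)Ph_d)_v$$
bounds $\mathcal L^S(X|W(c)P)$ from below, with equality at $c=(\frac12,\dots,\frac12)$. Its gradient at that point is
$$2\sum_db_d\big(|u_d|Ph_d-u_d\big).$$
The summand with $u_d=Pu^0$ is non-zero, so the gradient vanishes only for $b$ in a proper linear subspace. Choose $b$ outside these finitely many subspaces, one for each $P$. Then no $W^*P$ maximizes $\mathcal L^S(X|\cdot)$.

*Step 3: scaling.* Let $W^\circ$ maximize $\mathcal L^S(X|\cdot)$. By continuity and compactness, there are an open neighborhood $O$ of the matrices $W^*P$ and an $\varepsilon>0$ such that

- $\mathcal L^S(X|W)\le\mathcal L^S(X|W^\circ)-2\varepsilon$ for $W\in O$;
- $\mathcal L^{\rm NMF}(X|W)\le\mathcal L^{\rm NMF}(X|W^*)-\varepsilon$ for $W\notin O$.

For large $T$, (15) and $\mathcal F\le\mathcal L^S$ give $\mathcal F(TX|W^\circ)\ge\mathcal F(TX|W)+\varepsilon T$ for all $W\in O$. On the corpus $TX$, we thus have $r'\ge\varepsilon T$. All maximizers of $\mathcal F$ lie outside $O$, so $r\ge\varepsilon T$ as well. Since $D$ does not depend on $T$, the claim follows. ∎

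## Appendix C. Proof of Theorem 4.1

**Upper bound.** If $c\mu_J\le\mu\le C\mu_J$, then $c\le R(n)\le C$ for all real $n\ge0$. By (8) and Lemma 4.2, the values of $G_\mu$ on $\{|n|=N\}$ lie in an interval of length $\gamma+\log(C/c)$. By (6), both objectives are finite at both maximizers, and each summand of
$$r+r'=\sum_d\Big[(\mathcal L^\mu-\mathcal L^{\rm NMF})(x_d|W^\mu)-(\mathcal L^\mu-\mathcal L^{\rm NMF})(x_d|W^{\rm NMF})\Big]$$
is at most this length. This proves statement 2.

**Lower bounds.** By Lemma 4.5, we may assume that $\mu$ has full support, and it suffices to bound $\sup_Y\Lambda(Y)$ from below. All count vectors in the rest of this proof are integer vectors.

Let $R^*=\sup_nR(n)$. Lemma 4.3 with $n^0=0$ shows that, at each length, $R$ has mean one under a permutation-invariant distribution.

*Case 1: $R^*=\infty$.* Take $n$ with $R(n)$ large. At the same length, $\sum_PR(P\tilde n)$ has mean $K!$, so some $\tilde n$ satisfies $\max_PR(P\tilde n)\le K!$. For a single document with margins $n$ and $\tilde n$, equation (8) and Lemma 4.2 give
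$$\Lambda\ge\log R(n)-\log K!-\gamma.$$
Hence $\sup\Lambda=\infty$.

*Case 2: $R^*<\infty$.* Fix $p\in(0,1/2)$ and $m\ge1$, and choose $n^0$ with $R(n^0)\ge(1-p)R^*$. For large $N$, Lemma 4.3 gives
$$(1-p)R^*\le pR^*+\max\{R(n):|n|=N,\ \min_kn_k\ge m\}.$$
Let $n$ attain this maximum, and take a single document with margins $n$ and $Ne_1$. Since $R(Ne_k)\le R^*$ for every $k$, equation (8) gives
$$\Lambda\ge\log(1-2p)+Ks(m)-s_\infty.$$
Letting $p\to0$ and $m\to\infty$ shows that $\sup\Lambda\ge\gamma$. Together with Case 1, this proves statement 1.

For statement 3, suppose next that $R^*<\infty$ and $\inf_nR(n)=0$. Take $\tilde n$ with $R(\tilde n)$ small, and take $n$ of the same length with $R(n)\ge1$. Let $Y$ contain, for each $P$, one document with margins $n$ and $P\tilde n$. Then
$$\Lambda(Y)\ge-\log R^*+\frac1{K!}\log\frac{R^*}{R(\tilde n)}-\gamma,$$
which is again unbounded.

Thus $\sup\Lambda<\infty$ forces $c\le R(n)\le C$ on $\mathbb N_0^K$ for some constants $0<c\le C<\infty$. Every non-negative continuous function on the simplex is the uniform limit of its Bernstein polynomials, and these are non-negative combinations of the monomials $h^n$. It follows that $c\mu_J\le\mu\le C\mu_J$. This proves statement 3. ∎

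## Appendix D. Proof of Theorem 5.1

We first prove the lower bound for all priors and then evaluate the Dirichlet prior. Implied constants may depend on $K$.

**Lower bound.** Fix $\varepsilon>0$, and choose $p\in(0,1)$ so small that
$$(1-p)^3(1+\varepsilon)\gamma>\log\Big(\frac{e^\gamma}{1-p}+pe^{2\gamma}\Big).\tag{16}$$
Put $\kappa=(1+\varepsilon)\gamma\log\log L/\log L$, and suppose that $\delta_L(\mu)\le\gamma-\kappa$. We derive a contradiction for all $L$ beyond a threshold that does not depend on $\mu$.

Let $n$ and $\tilde n$ be integer vectors of the same length $N$, with $1\le N\le L$. Apply the definition of $\delta_L$ to a document with these margins and to the matrices $U$ and $U'$. By (7) and (8), both values of $R$ are positive and
$$\log R(n)-\log R(\tilde n)\le\gamma-\kappa-\bar s(n)+\bar s(\tilde n).\tag{17}$$

Set $m=\lceil KC_0/(p\kappa)\rceil$, and call $n$ *interior* if $\min_kn_k\ge m$. By Lemma 4.2, interior vectors satisfy $\bar s(n)\ge Ks_\infty-p\kappa$. Let $\rho=2A(K,p)m$, and let $R_N^*$ be the maximum of $R$ over integer vectors of length $N$.

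*The maximum grows with the length.* For interior $n$ and $\tilde n=Ne_1$, inequality (17) gives $R(n)\le e^{-(1-p)\kappa}R_N^*$. Now let $N\ge1$ and $\rho N\le L$. Apply Lemma 4.3 from a maximizer at length $N$ to length $\rho N$. This yields
$$R_N^*\le\big[p+(1-p)e^{-(1-p)\kappa}\big]R^*_{\rho N}\le e^{-(1-p)^3\kappa}R^*_{\rho N}.$$
The last step holds for large $L$, because $1-e^{-u}\ge(1-p)u$ for small $u>0$. Since $R_1^*\ge1$, induction gives
$$\log R^*_{\rho^j}\ge(1-p)^3\kappa j\quad\text{whenever }\rho^j\le L.\tag{18}$$

*The maximum is bounded.* At length $L$, the mean of $R$ is one, so some $\tilde n$ has $R(\tilde n)\le1$. Then (17) and Lemma 4.2 give $R_L^*\le e^{2\gamma}$.

For large $L$ we have $L\ge\rho$, so the interior has probability at least $1-p$ in Lemma 4.3 with $n^0=0$. Hence some interior $\tilde n$ of length $L$ has $R(\tilde n)\le1/(1-p)$. By (17), every interior $n$ of length $L$ satisfies $R(n)\le e^\gamma/(1-p)$. Applying Lemma 4.3 from length $N$ to length $L$ now gives
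$$R_N^*\le\frac{e^\gamma}{1-p}+pe^{2\gamma}\quad\text{for }1\le N\le L/\rho.\tag{19}$$

Take $j=\lfloor\log L/\log\rho\rfloor-1$. For fixed $p$, we have $\rho=O(\log L)$, and therefore $\kappa j\ge(1+\varepsilon)\gamma-o(1)$. For large $L$, inequalities (18) and (19) with $N=\rho^j$ contradict (16).

**Upper bound.** Let $\eta=s_\infty/\log L$, and let $\mu$ be the symmetric Dirichlet prior with parameter $1/2-\eta$. We take $L$ large, so that $\eta\le1/4$.

The function $\psi(t+a)-\log(1+t)$ is bounded for $t\ge0$ and $a\in[1/4,1/2]$. Hence, uniformly in $t\ge0$,
$$\log\Gamma(t+\tfrac12-\eta)-\log\Gamma(t+\tfrac12)=-\eta\log(1+t)+O(\eta).$$
Up to a constant that depends on $n$ only through $|n|$, we obtain
$$G_\mu(n)=\sum_ku(n_k)+O(\eta),\qquad u(t)=s(t)-\eta\log(1+t).$$
Let $n\in\mathbb R_+^K$ have length $N\le L$, and assume by symmetry that $n_1$ is its largest entry.

Since $N/K\le n_1\le N$, we have $u(n_1)\le u(N)+\eta\log K$. For every $t\ge0$, Lemma 4.2 gives
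$$u(t)\le s_\infty-\frac{c_0}{1+t}-\eta\log(1+t)\le s_\infty-\eta-\eta\log\frac{c_0}\eta.$$
Therefore
$$\sum_ku(n_k)-u(N)\le\gamma-(K-1)\eta\log\frac1\eta+O(\eta).\tag{20}$$

For a bound in the other direction, add $n_2,\dots,n_K$ to $n_1$ one at a time. By concavity, adding $n_k$ increases $s$ by at most $s(2n_k)-s(n_k)$. Hence
$$\sum_ku(n_k)-u(N)\ge\sum_{k\ge2}\big[2s(n_k)-s(2n_k)-\eta\log(1+n_k)\big].$$
Lemma 4.2 gives $2s(t)-s(2t)\ge\max\{0,\,s_\infty-2C_0/(1+t)\}$. With $t_0=4C_0/s_\infty$, the bracket at $t=n_k$ is therefore at least

- $-\eta\log(1+t_0)$ for $t\le t_0$;
- $s_\infty/2-\eta\log(1+1/\eta)$ for $t_0\le t\le1/\eta$, which is non-negative for large $L$;
- $s_\infty-2C_0\eta-\eta\log(2L)=-(2C_0+\log2)\eta$ for $1/\eta\le t\le L$.

Thus $\sum_ku(n_k)-u(N)\ge-O(\eta)$. Combining this with (20) and (6) gives
$$\delta_L(\mu)\le\gamma-(K-1)\eta\log\frac1\eta+O(\eta)=\gamma\Big(1-\frac{\log\log L}{\log L}\Big)+O\Big(\frac1{\log L}\Big).\qquad∎$$

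## Appendix E. Proof of Theorem 6.1

Expanding $e^h$ and using (9) shows that $\int e^h\,\nu_\lambda(dh)=C_\lambda$. The series converges because $j^je^{-j}\le j!$. Hence $\mu_\lambda$ is a probability measure.

For any probability measure $\mu$ on $\mathbb R_{>0}^K$, define
$$\widetilde M(n)=\int h^ne^{-|h|}\mu(dh),$$
which is finite for all $n\ge0$. By the Gibbs variational principle, the maximum of (3) over $q$ is $Q(\phi,W)+\log\widetilde M(n)$. It is attained at $q(dh)\propto h^ne^{-|h|}\mu(dh)$. For $n_k>0$, differentiation under the integral gives $\mathbb E_q[\log h_k]=\partial_k\log\widetilde M(n)$.

For $\mu=\mu_\lambda^{\otimes K}$, the exponential factors cancel, and (9) yields
$$\log\widetilde M(n)=\sum_k\Big(n_k\log\frac{n_k}{1+\lambda}-n_k\Big)-K\log C_\lambda.\tag{21}$$
Comparison with (2) gives the stated value of the bound, and differentiation gives (10) for $n_k>0$. If $n_k=0$, the $k$-th factor of $q$ is $\nu_\lambda$. Jensen's inequality then gives, for every $t>0$,
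$$\mathbb E_q[\log h_k]\le\frac1t\log\mathbb E_q[h_k^t]=\log\frac t{e(1+\lambda)}.$$
Letting $t\to0$ shows that $\tilde h_k=0$, as required.

Conversely, suppose that a probability measure $\mu$ satisfies (10) on $\mathbb R_{>0}^K$. Integrating the gradient shows that (21) holds there up to an additive constant. In the coordinates $\log h$, the function $\widetilde M$ is the Laplace transform of $e^{-|h|}\mu(dh)$, and a Laplace transform that is finite on an open set determines its measure. Hence $e^{-|h|}\mu(dh)$ is proportional to $\nu_\lambda^{\otimes K}$. Normalization gives $\mu=\mu_\lambda^{\otimes K}$. ∎
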